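# Type-IV DCT, DST, and MDCT operation counts from a single radix-4 recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Johnson gave an exact count, $\frac{17}{9}N\log_2N+O(N)$, of real additions and multiplications sufficient for the type-IV discrete cosine transform (DCT-IV) of size $N=2^m$, with constants precomputed and sign changes free. We give a short proof of their bound for every such $N$. One routine computes a scaled DCT-III from four copies of itself, and its cost obeys a one-term recurrence. The resulting count, $\frac{15}{8}N\log_2N+O(N)$, is strictly below theirs for $N=4$ and all $N\ge16$. This routine uses secant factors, and we claim no accuracy bound for it. Exchanging one step for another from the same proof gives exactly the Shao–Johnson count, with $O(\log N)$ roundoff growth in the standard floating-point model. Both results carry over to the type-IV sine transform (DST-IV), the modified DCT (MDCT, with $N$ more additions), and its inverse.

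## I. Introduction

This paper gives an elementary proof of the operation count of Shao and Johnson [1] for the DCT-IV of size $N=2^m$. As in [1], a *flop* is a real addition, subtraction, or multiplication by a precomputed constant, and permutations and sign changes are free. Their theorem lowers the classical count $2Nm+N$, for all $N\ge8$, to

$$F_{\mathrm{SJ}}(N)=\frac{17}{9}Nm+\frac{31}{27}N+\frac29(-1)^m m-\frac4{27}(-1)^m. \tag{1}$$

We prove it by showing that

$$F(N)=\frac{15}{8}Nm+\begin{cases}N,& m\text{ even},\\[2pt] \frac98N,& m\text{ odd}\end{cases} \tag{2}$$

flops suffice, and that $F(N)\le F_{\mathrm{SJ}}(N)$ for every $m\ge0$ (Table I). The algorithm behind (2) has large constants that can amplify roundoff. We therefore also give a variant with exactly the count (1), and prove a logarithmic error bound for that variant. With either algorithm, $N$ flops are saved if the inputs or outputs may be scaled.

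**Table I.** Flop counts for the DCT-IV.

| $N$ | classical | eq. (1) | eq. (2) |
|---:|---:|---:|---:|
| 4 | 20 | 20 | 19 |
| 8 | 56 | 54 | 54 |
| 16 | 144 | 140 | 136 |
| 32 | 352 | 338 | 336 |
| 64 | 832 | 800 | 784 |
| 256 | 4352 | 4164 | 4096 |
| 1024 | 21504 | 20520 | 20224 |
| 4096 | 102400 | 97548 | 96256 |

The savings in (1) come from Van Buskirk's idea of rescaling subtransforms so that rotations can be done with tangents [2], [3]. The proof in [1] embeds the DCT-IV in a discrete Fourier transform (DFT) of length $8N$ and prunes the rescaled fast Fourier transform (FFT) of [3]. It needs explicit scale factors and their symmetries, four mutually recursive routines, and four coupled recurrences. The simplest account of the rescaling that we know is Bernstein's tangent FFT [4]. It treats the complex DFT, using explicit rescaled polynomial bases and subproblems of two different sizes.

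Sergeev [5] lowered the leading constant for the DFT from $34/9$ to $3.76875$. Alman and Rao [6] reached $15/4$ through the non-rigidity of the Walsh–Hadamard matrix. The leading term of (2) also follows from their result, by the usual reduction to a complex DFT of size $N/2$. A recent preprint [7] gives an $o(N\log N)$ DFT in exact complex arithmetic with unrestricted coefficients. Such asymptotic bounds do not by themselves give (1) at every size.

Our argument combines the tangent rotation with an older device, the secant factor of Rader and Brenner [8] and Lee [9]. Rescaling forces one subtransform to be multiplied by real constants anyway, and a secant can be merged into those constants at no cost. All subproblems then have the same type and size, and no formula for the scale factors is needed. The ingredients are known, and Reznik [10] has also absorbed secants into the scale factors of a DCT. We have not seen this combination, or the count (2), before.

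Section II proves three classical identities. Sections III–V derive (2) and compare it with (1), which completes the proof of the bound. Section VI treats numerical accuracy. Sections VII and VIII transfer the results to the DST-IV and MDCT by the standard reductions.

## II. Review of three classical identities

Put $\theta_{n,k}=\frac{\pi}{n}(k+\frac12)$ for $0\le k<n$. The DCT-III and DCT-IV of size $n$ are

$$C^{\mathrm{III}}_n(x)_k=\sum_{j=0}^{n-1}x_j\cos (j\theta_{n,k}),\qquad C^{\mathrm{IV}}_n(x)_k=\sum_{j=0}^{n-1}x_j\cos\big((j+\tfrac12)\theta_{n,k}\big).$$

We use only the following facts about these angles:

$$\cos n\theta_{n,k}=0,\quad \sin n\theta_{n,k}=(-1)^k,\quad \theta_{n,n-1-k}=\pi-\theta_{n,k},\quad 2\theta_{2n,k}=\theta_{n,k}.$$

Throughout this section, $0\le k<n$.

### A. Even and odd inputs

Split a DCT-III of size $2n$ by the parity of $j$ [11]. Replacing $\theta$ by $\pi-\theta$ negates exactly the odd terms, so

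$$\begin{aligned}
C^{\mathrm{III}}_{2n}(x)_k&=C^{\mathrm{III}}_n(x_{2j})_k+C^{\mathrm{IV}}_n(x_{2j+1})_k,\\
C^{\mathrm{III}}_{2n}(x)_{2n-1-k}&=C^{\mathrm{III}}_n(x_{2j})_k-C^{\mathrm{IV}}_n(x_{2j+1})_k.
\end{aligned}\tag{3}$$

### B. The secant identity

We have $2\cos\frac\theta2\cos(j+\frac12)\theta=\cos j\theta+\cos(j+1)\theta$. Multiply by $x_j$, sum over $j$, and use $\cos n\theta_{n,k}=0$. This gives [9], [12]

$$C^{\mathrm{IV}}_n(x)_k=\frac{C^{\mathrm{III}}_n(u)_k}{2\cos(\theta_{n,k}/2)},\qquad u_0=x_0,\quad u_j=x_j+x_{j-1}\ \ (0<j<n). \tag{4}$$

The denominator is positive, and forming $u$ takes $n-1$ flops.

### C. The rotation identity

This identity is due to Wang [13]. Let $\phi=\theta_{n,k}$ and $\alpha=\phi/4$. In output $k$ of a DCT-IV of size $2n$, the coefficient of $x_{2j}$ is $\cos(j\phi+\alpha)$ and that of $x_{2j-1}$ is $\cos(j\phi-\alpha)$. Set $x_{-1}=x_{2n}=0$ and

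$$w_j=x_{2j-1}+x_{2j}\ \ (0\le j<n),\qquad v_j=x_{2j-1}-x_{2j}\ \ (0<j\le n),$$

which takes $2n-2$ flops. Define

$$W_k=\sum_{j=0}^{n-1}w_j\cos j\phi=C^{\mathrm{III}}_n(w)_k,\qquad V_k=\sum_{j=1}^{n}v_j\sin j\phi=(-1)^kC^{\mathrm{III}}_n(v_{n-j})_k .$$

The last equality holds because $\sin(n-j)\phi=(-1)^k\cos j\phi$. The addition formula for the cosine, with $\cos n\phi=0$, gives the first line of

$$\begin{aligned}
C^{\mathrm{IV}}_{2n}(x)_k&=W_k\cos\alpha+V_k\sin\alpha,\\
C^{\mathrm{IV}}_{2n}(x)_{2n-1-k}&=W_k\sin\alpha-V_k\cos\alpha .
\end{aligned}\tag{5}$$

For the second line, $\alpha$ is replaced by $\frac\pi2-\alpha$ and $\phi$ by $2\pi-\phi$, which preserves $W_k$ and negates $V_k$.

## III. Fast DCT-IV from scaled DCT-III

A *scaled* algorithm for a transform with outputs $y_k$ computes $y_k/s_k$, where the *scale factors* $s_k$ are nonzero constants of the algorithm's own choosing. One multiplication changes the scale factor of an output to any other value. In particular, $N$ multiplications turn a scaled algorithm of size $N$ into an ordinary one, with any desired normalization.

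Suppose we have a scaled DCT-III of size $n$ that costs $T(n)$ flops and has scale factors $s_k$. It yields a scaled DCT-IV in two ways.

**Secant step.** Apply it to $u$ and regard the denominator in (4) as part of the scale factor. This is a scaled DCT-IV of size $n$, with cost

$$T(n)+n-1. \tag{6}$$

**Tangent step.** Apply it twice to obtain $W_k/s_k$ and $V_k/s_k$. For each $k$, four more flops give

$$\frac{W_k}{s_k}+\tan\alpha\,\frac{V_k}{s_k},\qquad \tan\alpha\,\frac{W_k}{s_k}-\frac{V_k}{s_k}.$$

These are the two outputs (5), both divided by $s_k\cos\alpha$, which is nonzero since $0<\alpha<\pi/4$. We obtain a scaled DCT-IV of size $2n$ in which *outputs $k$ and $2n-1-k$ share a scale factor*. Its cost is

$$2T(n)+6n-2. \tag{7}$$

## IV. Scaled DCT-III by radix 4

For an input of size $4n$, let

$$A=C^{\mathrm{III}}_n(x_{4j}),\qquad B=C^{\mathrm{IV}}_n(x_{4j+2}),\qquad D=C^{\mathrm{IV}}_{2n}(x_{2j+1}).$$

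Using (3) twice, the outputs of $C^{\mathrm{III}}_{4n}(x)$ with indices $k,\ 4n-1-k$ and $2n-1-k,\ 2n+k$ are, respectively,

$$(A_k+B_k)\pm D_k\qquad\text{and}\qquad(A_k-B_k)\pm D_{2n-1-k}\qquad(0\le k<n). \tag{8}$$

Compute $D$ by the tangent step, so that $D_k$ and $D_{2n-1-k}$ share a scale factor. Compute $A$ and $B$ by any scaled algorithms. Two multiplications bring $A_k$ and $B_k$ to that shared factor, and six additions then give the four outputs (8), scaled by it. Hence

$$\text{cost of a scaled DCT-III of size }4n=\operatorname{cost}(A)+\operatorname{cost}(B)+\operatorname{cost}(D)+8n. \tag{9}$$

We compute $A$ recursively and $B$ by the secant step. The result is Algorithm 1.

**Algorithm 1.** Scaled DCT-III. Reciprocals and tangents are precomputed.

```
function y = sdct_N(x):
  if N = 1: return x[0]
  if N = 2: c = x[1]/√2;  return (x[0] + c, x[0] − c)
  n = N/4
  u[0] = x[2];  w[0] = x[1];  v[n] = x[N−1]
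  for j = 1 to n−1:
    u[j] = x[4j−2] + x[4j+2]
    w[j] = x[4j−1] + x[4j+1]
    v[j] = x[4j−1] − x[4j+1]
  A = sdct_n(x[4j]);  U = sdct_n(u);  W = sdct_n(w);  V = sdct_n(v[n−j])
  for k = 0 to n−1, with α = π(k + 1/2)/N:
    a = A[k]/cos α;                 b = U[k]/(2 cos α cos 2α)
    p = W[k] + (−1)^k V[k] tan α;   q = W[k] tan α − (−1)^k V[k]
    e = a + b;                      f = a − b
    y[k] = e + p;                   y[N−1−k] = e − p
    y[2n−1−k] = f + q;              y[2n+k] = f − q
```

The scale factors are 1 in the base cases. In the last loop, all four outputs have the $k$th scale factor of size $n$, multiplied by $\cos\alpha$.

## V. Flop counts for DCT-III/IV

Let $T(N)$ be the cost of Algorithm 1, so that $T(1)=0$ and $T(2)=3$. By (6), (7), and (9),

$$T(4n)=T(n)+\big[T(n)+n-1\big]+\big[2T(n)+6n-2\big]+8n=4T(n)+15n-3.$$

A secant step of size $N$, followed by $N$ multiplications, computes the unscaled DCT-IV in $F(N)=T(N)+2N-1$ flops. Therefore

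$$F(4n)=4F(n)+15n,\qquad F(1)=1,\quad F(2)=6.$$

So $F(N)/N$ grows by $15/4$ each time $N$ is quadrupled, which proves (2). Subtracting (2) from (1) gives

$$F_{\mathrm{SJ}}(N)-F(N)=\begin{cases}\dfrac{Nm}{72}+\dfrac{4(N-1)+6m}{27},& m\text{ even},\\[10pt] \dfrac{(3m+5)N-16(3m-2)}{216},& m\text{ odd}.\end{cases}$$

This is zero for $m=0,1,3$. It is positive for even $m\ge2$, and for odd $m\ge5$ because then $N>16$. **The bound (1) is thus proved for every $N=2^m$.**

Omitting the last $N$ multiplications gives a scaled-output DCT-IV with $N$ fewer flops. The DCT-IV matrix is symmetric, so the transposed algorithm is a scaled-input DCT-IV. It has the same cost, because transposing a linear network with equally many inputs and outputs preserves its numbers of additions and multiplications [14, Sec. VI-A].

## VI. Accurate DCT-IV without the secant step

The secant factor in (4) can be as large as about $2n/\pi$. To avoid it, use the tangent step for every DCT-IV of size at least 2, including $B$ and the outermost transform. A scaled DCT-IV of size 1 just returns its input. This variant is essentially the algorithm of [1].

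### A. Flop count

Let $T'$ and $G$ be the costs of the scaled DCT-III and DCT-IV in this variant. Then $T'(1)=G(1)=0$ and $T'(2)=3$, while (7) and (9) read

$$G(2n)=2T'(n)+6n-2,\qquad T'(4n)=T'(n)+G(n)+G(2n)+8n.$$

Thus $G(8n)-G(2n)=2\,[T'(4n)-T'(n)]+18n=2G(n)+2G(2n)+34n$. The unscaled cost $F'(N)=G(N)+N$ therefore satisfies

$$F'(8n)=3F'(2n)+2F'(n)+34n,\qquad F'(1)=1,\quad F'(2)=6,\quad F'(4)=20. \tag{10}$$

This recurrence has the same shape as that of the tangent FFT [4].

Since $z^3-3z-2=(z-2)(z+1)^2$, the terms $N$, $(-1)^m$, and $m(-1)^m$ solve its homogeneous part. The term $Nm$ solves it with $18n$ in place of $34n$. As $\frac{17}{9}\cdot18=34$, formula (1) solves (10), and it has the same three initial values. Hence $F'=F_{\mathrm{SJ}}$ exactly. The classical count $2Nm+N$ has those initial values too, with $36n$ in place of $34n$, so it is strictly larger for $N\ge8$. The savings for scaled inputs or outputs follow as in Section V.

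### B. Roundoff error

Assume that each flop and each stored constant has relative error at most $\varepsilon$, with no overflow or underflow. We use the orthogonal factorization method of Plonka and Tasche [15], together with the observation of [3] that rescaling leaves relative errors unchanged.

Let $P_n$ and $Q_n$ be the DCT-III and DCT-IV matrices multiplied by $\sqrt{2/n}$, with the first column of $P_n$ further divided by $\sqrt2$. Then $P_1=Q_1=1$. Up to permutations and signs, (3) and (5) become

$$P_{2n}=H\,(P_n\oplus Q_n),\qquad Q_{2n}=R\,(P_n\oplus P_n)\,H'.$$

Here $H$ consists of butterflies $(a,b)\mapsto(a+b,a-b)/\sqrt2$. The matrix $H'$ applies these butterflies to the pairs $(x_{2j-1},x_{2j})$ and fixes $x_0$ and $x_{2n-1}$. The matrix $R$ consists of the orthogonal $2\times2$ blocks in (5).

The variant is this same network with each value multiplied by a fixed nonzero constant. Its changes of scale factor, including the division by $\sqrt2$ in the size-2 DCT-III, correspond to identity blocks. Each halving of the size contributes at most two layers, and the final multiplications contribute one. So $Q_N=M_L\cdots M_1$ with $L\le 2m+1$, where each layer $M_\ell$ is orthogonal and, up to permutations, has blocks of size at most 2.

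A block output $ap+bq$ is computed as $ap(1+\delta_1)+bq(1+\delta_2)$, where $|\delta_i|\le\gamma=(1+\varepsilon)^3-1$. This description is unaffected when the inputs and output of the block are multiplied by constants. The computed result, normalized like $Q_Nx$, is therefore

$$\hat y=(M_L+E_L)\cdots(M_1+E_1)x,\qquad |E_\ell|\le\gamma|M_\ell|\ \text{ entrywise}.$$

Each block of $E_\ell$ has Frobenius norm at most $\sqrt2\gamma$, so $\|E_\ell\|_2\le\sqrt2\gamma$. Expanding the product gives

$$\|\hat y-Q_Nx\|_2\le\Big[(1+\sqrt2\gamma)^{2m+1}-1\Big]\,\|Q_Nx\|_2 .$$

For $m\ge1$ and $\varepsilon m\le1$, this is a relative error of $O(\varepsilon\log N)$. If the $E_\ell$ are modelled as independent with mean zero, their first-order contributions add in squares. In that model the first-order root-mean-square relative error is $O(\varepsilon\sqrt{\log N})$.

## VII. DST-IV from DCT-IV

The DST-IV is $S^{\mathrm{IV}}_N(x)_k=\sum_{j=0}^{N-1}x_j\sin((j+\frac12)\theta_{N,k})$. Since $\sin((j+\frac12)(\pi-\theta))=(-1)^j\cos((j+\frac12)\theta)$, we have [12]

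$$S^{\mathrm{IV}}_N(x)_{N-1-k}=C^{\mathrm{IV}}_N\big((-1)^jx_j\big)_k .$$

Only signs and ordering change. Both counts, and the error bound for the variant, therefore hold for the DST-IV.

## VIII. MDCT from DCT-IV

Let $N\ge2$ and $c_k(l)=\cos((l+\frac12)\theta_{N,k})$. The MDCT of $2N$ inputs has the $N$ outputs $\sum_{j=0}^{2N-1}x_j\,c_k(j+N/2)$. Because $2N\theta_{N,k}$ is an odd multiple of $\pi$,

$$c_k(2N-1-l)=c_k(2N+l)=-c_k(l). \tag{11}$$

Collecting terms shows, as in [16], that the MDCT equals $C^{\mathrm{IV}}_N(y)$, where

$$y_l=\begin{cases}-x_{3N/2-1-l}-x_{3N/2+l},&0\le l<N/2,\\ x_{l-N/2}-x_{3N/2-1-l},&N/2\le l<N.\end{cases}$$

The MDCT thus costs $F(N)+N$ flops, or $F_{\mathrm{SJ}}(N)+N$ with the variant. Each $y_l$ is formed with one rounding, so the variant keeps its $O(\varepsilon\log N)$ error bound.

The inverse MDCT maps $N$ inputs $X_k$ to the $2N$ values $\sum_k X_k\,c_k(j+N/2)$. By (11) and the symmetry of the DCT-IV matrix, these are the entries of $C^{\mathrm{IV}}_N(X)$, each occurring twice up to sign. The counts and the variant's error bound are those of the DCT-IV.

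## IX. Concluding remarks

The Shao–Johnson bound follows from three trigonometric identities and the recurrence $F(4n)=4F(n)+15n$. The only property of the scale factors that enters, beyond their being nonzero, is that the two outputs of a tangent rotation share one. The choice of step for the subtransform $B$ decides the leading constant: the secant step gives $15/8$, and the tangent step gives $17/9$ with logarithmic error growth.

We make no claim of optimality or of faster running time. We do not know whether the exact count (2) can be attained with the error bound of Section VI.
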